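\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Skip connections and the convergence of gradient flow \\ for two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence theorems for the training of neural networks commonly assume that the parameters stay bounded. The assumption is not automatic: the risk is not coercive, since large neurons can cancel one another. We study this question for the population risk of a two-layer ReLU network without biases, with both layers trained and no regularization.

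We prove that if the network has a linear skip connection, then every trajectory of the gradient flow is bounded and converges. This holds in every dimension, for every width and initialization, and for every Lipschitz subanalytic target. The admissible input distributions include all finite mixtures of nondegenerate Gaussians. Without the skip connection the statement is false, even for a target that the network represents exactly.
\end{abstract}

\maketitle

\section{Introduction}

By theorems of {\L}ojasiewicz and Kurdyka \cite{Lo,Ku}, a bounded gradient trajectory of an analytic function, or more generally of a definable function, converges. Many convergence results for neural networks rest on this fact, and they inherit boundedness as a hypothesis (see the discussions in \cite{DK,KGDJ}). In this paper we remove the hypothesis for a basic model in arbitrary dimension. We first describe the model and what is known, and then state our results.

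\subsection{Two-layer networks}
Fix a dimension $d\ge2$ and a width $m\ge1$. A two-layer ReLU network with a \emph{skip connection} is a function
\begin{equation}\label{net}
N(x)=N_\theta(x)=v\cdot x+\sum_{j=1}^m a_j(w_j\cdot x)_+ ,
\end{equation}
with parameters $\theta=(a_1,w_1,\dots,a_m,w_m,v)$, where $a_j\in\R$ and $w_j,v\in\R^d$. The \emph{plain} network is obtained by deleting $v$.

Since $N$ is positively homogeneous, we take the inputs to lie on the unit sphere $S^{d-1}$, with surface measure $\sigma$. The data consist of a density $p$ and a target $f$ on $S^{d-1}$. Unless stated otherwise, we assume:
\begin{enumerate}
\item[(A1)] $p$ is positive and real analytic.
\item[(A2)] $f$ is Lipschitz and its graph is subanalytic.
\end{enumerate}
Analytic functions and continuous piecewise polynomials with polyhedral pieces satisfy (A2). Write $\ip{F}{F'}=\int FF'p\,d\sigma$ and $\|F\|^2=\ip FF$. The \emph{risk} is
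\[
L(\theta)=\tfrac12\|N_\theta-f\|^2 .
\]
This setting includes inputs drawn from a Gaussian mixture on $\R^d$, labeled by a polynomial or by a bias-free ReLU network of any depth (Example \ref{exgauss}). In particular it includes the Gaussian teacher--student data of \cite{SS}.

We recall the closest earlier results. Eberle, Jentzen, Riekert and Weiss \cite{E1} proved, for networks with biases and piecewise polynomial data, that every non-divergent gradient flow trajectory converges. In \cite{E2} they recorded as an open problem whether trajectories are bounded for Lipschitz targets, and proved boundedness for a normalized flow with one hidden neuron. Gallon, Jentzen and Lindner \cite{GJL} showed that the flow can diverge for a discontinuous target. Kranz, Gallon, Dereich and Jentzen \cite{KGDJ} showed that for many smooth activations it can diverge for polynomial targets. The directions of divergent trajectories are studied in \cite{DJKu}.

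For ReLU networks and continuous targets, the existence of a global minimizer was proved by Dereich, Jentzen and Kassing \cite{DJK} with a skip connection, and by Dereich and Kassing \cite{DK} without one. These results do not bound the flow. For Gaussian inputs there are convergence theorems in special regimes, such as small initial risk \cite{ZGJ} or a teacher with one neuron \cite{XD}. In those models the output weights are positive, so large neurons cannot cancel.

\subsection{The gradient flow of the risk}
Let $r=N-f$ be the residual. We define $\nabla L$ by
\begin{equation}\label{grad}
\partial_{a_j}L=\ip r{(w_j\cdot x)_+},\qquad
\nabla_{w_j}L=a_j\ip r{x\,\mathbf 1_{\{w_j\cdot x>0\}}},\qquad
\nabla_vL=\ip rx .
\end{equation}
Where all $w_j$ are nonzero, $L$ is $C^1$ and this is its gradient. At $w_j=0$ the formula follows the usual convention that the derivative of the ReLU vanishes at zero. A \emph{critical point} is a zero of $\nabla L$. A \emph{solution} is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, with
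\begin{equation}\label{flow}
\frac{d\theta}{dt}=-\nabla L(\theta)\quad\text{for almost every }t .
\end{equation}
Solutions exist for all initial data (Section \ref{secflow}).

\medskip
\noindent{\bf Problem.} \ Is every solution of (\ref{flow}) bounded? Does every solution converge as $t\to\infty$?
\medskip

\begin{remark}\,
\begin{enumerate}
\item[(i)] The sublevel sets of $L$ are unbounded even after the rescaling symmetry of each neuron is removed. For example, $(Mx_1+x_2)_+-(Mx_1)_+$ stays bounded as $M\to\infty$, and tends to a discontinuous function.
\item[(ii)] This is the question of \cite{E2}, asked for the homogeneous model (\ref{net}) in arbitrary dimension. We do not treat the networks with biases considered there.
\end{enumerate}
\end{remark}

\subsection{Results}
With a skip connection, the answer to both questions is yes.

\begin{theorem}\label{main}
For every $A>0$ there is a constant $C=C(A,d,m,p,f)$ such that every solution of \emph{(\ref{flow})} with $|\theta(0)|\le A$ satisfies
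\[
\int_0^\infty\Big|\frac{d\theta}{dt}\Big|\,dt\le C .
\]
In particular $\theta(t)$ is bounded, and it converges to a critical point of $L$.
\end{theorem}

There is no assumption of overparameterization, realizability, small initial risk or genericity. The limit need not be a global minimizer, and our proof does not give an explicit $C$. The Lipschitz condition cannot be dropped (Example \ref{exjump}), and neither can the skip connection.

\begin{theorem}\label{plain}
Consider the plain network with $d\ge3$ and $m=6$, and the target
\[
f(x)=x_3+(x_1)_++(x_2)_++(-x_1-x_2)_+ ,
\]
which is a plain network of width five. For every $p$ satisfying \emph{(A1)} there is a nonempty open set of initial data, on which $\inf L=0$, such that every solution starting in this set has $|\theta(t)|\to\infty$.
\end{theorem}

Thus the existence of a global minimizer does not imply boundedness, even for trajectories whose risk is nearly optimal. For the network (\ref{net}) we obtain the following description of the landscape.

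\begin{theorem}\label{landscape} For the network with a skip connection, the following hold.
\begin{enumerate}
\item[(i)] $L$ attains its minimum on each connected component of each sublevel set $\{L\le c\}$.
\item[(ii)] There is $\varepsilon>0$ such that every solution with $L(\theta(0))<\inf L+\varepsilon$ converges to a global minimizer.
\item[(iii)] The critical points of $L+\frac\lambda2|\theta|^2$ lie in a ball independent of $\lambda>0$. This part holds for every Lipschitz $f$.
\end{enumerate}
\end{theorem}

\subsection{With and without the skip connection}
Large neurons can cancel in two ways. If their weights $w_j$ are nearly parallel, they form a steep ramp. A Lipschitz target is fitted better when the ramp is widened, and widening it makes the neurons smaller. The fact that smoothing a jump lowers the risk is the basis of the existence proofs in \cite{DJK,DK}. We need an infinitesimal version, valid for any number of neurons clustered at any number of scales.

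If the weights are nearly antiparallel, the neurons also produce a large linear function. A plain network may be unable to shrink such neurons without disturbing its linear part. Antiparallel pairs with linearly dependent normals appear in the description of limits of networks in \cite{DK}, and Theorem \ref{plain} shows that they can trap the flow. A skip connection can correct the linear part. However, parameters of size $R$ produce neurons of size $R^2$, while our argument can only afford a correction to $v$ of size $o(R)$. Closing this gap is the main difficulty of the proof.

\medskip

Section \ref{secflow} collects general facts about the flow, including a bound on its length. In Section \ref{secproofs} we estimate the derivative of the squared norm and prove the three theorems. Section \ref{secex} contains two examples, and Section \ref{secq} lists some open questions.

\section{The gradient flow of the risk}\label{secflow}

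Everything in this section holds for both architectures, and for every bounded $f$ with subanalytic graph.

The function $L$ is locally Lipschitz. For each $J\subset\{1,\dots,m\}$, its restriction to the set where $w_j=0$ exactly for $j\in J$ is $C^1$, with gradient (\ref{grad}). Along any locally absolutely continuous curve we have $w_j'=0$ almost everywhere on $\{w_j=0\}$. Hence the chain rule $(L\circ\theta)'=\nabla L(\theta)\cdot\theta'$ holds almost everywhere along any such curve. For a solution it gives
\begin{equation}\label{energy}
(L\circ\theta)'=-|\nabla L(\theta)|^2,\qquad \int|\theta'|^2\,dt\le L(\theta(0)).
\end{equation}
To construct a solution, apply Peano's theorem on the sets just described, and freeze $(a_j,w_j)$ once $w_j$ reaches zero. By (\ref{energy}) the curve has a limit at any finite time, so it continues for all $t\ge 0$. We do not need uniqueness.

By (\ref{grad}) we have $a_j\partial_{a_j}L=w_j\cdot\nabla_{w_j}L$. This gives the well-known fact \cite{DHL} that $a_j^2-|w_j|^2$ is constant along solutions. We also have
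\begin{equation}\label{euler}
\ip rN=v\cdot\nabla_vL+\sum_jw_j\cdot\nabla_{w_j}L .
\end{equation}
Therefore $S:=|v|^2+\sum_j|w_j|^2$ satisfies
\begin{equation}\label{virial}
\frac{dS}{dt}=-2\ip rN .
\end{equation}

Parameter integrals of globally subanalytic functions are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{CLR,CM}. Hence $L$ and $\nabla L$ are definable. We use three standard properties of o-minimal structures \cite{vdD}. A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. The members of a definable family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

The next lemma is the length estimate of D'Acunto and Kurdyka \cite{DAK} (see also \cite{Ku}). We include the proof because $L$ is not everywhere differentiable.

\begin{lemma}\label{length}
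There is a constant $C_0$ such that for every solution and every $R>0$,
\begin{equation}\label{len}
\int_{\{t\,:\,|\theta(t)|\le R\}}|\theta'|\,dt\le C_0R .
\end{equation}
The risk has finitely many critical values. Every solution either converges to a critical point or satisfies $|\theta(t)|\to\infty$.
\end{lemma}

\begin{proof}
Let $I_R$ be the image under $L$ of the ball $\{|\theta|\le R\}$. For $s\in I_R$ put
\[
g_R(s)=\inf\{|\nabla L(\theta)| : |\theta|\le R,\ L(\theta)=s\}.
\]
Select, definably in $(R,\eta,s)$ with $\eta>0$, a point $\xi(s)$ of the ball with $L(\xi(s))=s$ and $|\nabla L(\xi(s))|\le g_R(s)+\eta$. The coordinates of $\xi$ have a bounded number of monotone $C^1$ pieces, so $\int|\xi'|\,ds\le C_0R$ with $C_0$ independent of $R$ and $\eta$. The chain rule gives $1\le(g_R+\eta)|\xi'|$ almost everywhere. Letting $\eta\to0$, we find
\[
\int_{I_R}\frac{ds}{g_R(s)}\le C_0R .
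\]
At almost every time with $|\theta|\le R$ and $\theta'\ne0$ we have $|\theta'|\le-(L\circ\theta)'/g_R(L\circ\theta)$. The substitution $s=L(\theta(t))$ now proves (\ref{len}). The same integral bound shows that the set of critical values has measure zero. Being definable, it is finite.

If $|\theta(t)|$ does not tend to infinity, the solution visits some ball of radius $R$ at arbitrarily late times. Its length inside the ball of radius $R+1$ is finite, so it eventually stays there and converges. The limit is critical by (\ref{energy}), because $|\nabla L|$ is lower semicontinuous.
\end{proof}

\section{Proofs of the main results}\label{secproofs}

We bound the flow by estimating $dS/dt$ when $S$ is large, using the geometric constraints that bounded energy places on a large configuration. Weinkove \cite{W} uses an argument of this type for stochastic neighborhood embedding, where the derivative becomes negative. Here we prove a weaker inequality, which suffices in view of (\ref{len}).

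\begin{proposition}\label{key}
Let $f$ be any Lipschitz function. For all $\kappa,\varepsilon>0$ there is $R_0$ such that
\[
\ip rN\ge-\varepsilon\,|\theta|\,|\nabla L(\theta)|
\]
whenever $|\theta|\ge R_0$ and $\big|a_j^2-|w_j|^2\big|\le\kappa$ for all $j$.
\end{proposition}

The proof uses three lemmas. Functions on the sphere are always extended to $\R^d$ so as to be positively homogeneous of degree one.

\begin{lemma}\label{dual}
If $\chi$ is a smooth even function on $S^{d-1}$, then for any finitely many $c_j\in\R$ and $u_j\in\R^d$,
\[
\Big|\sum_jc_j\chi(u_j)\Big|\le C\,\|\chi\|_{H^{(d+2)/2}(S^{d-1})}\,\Big\|\sum_jc_j|u_j\cdot x|\Big\| ,
\]
where $C$ depends only on $d$ and $p$.
\end{lemma}

\begin{proof}
The cosine transform $F\mapsto\int|u\cdot x|F(x)\,d\sigma(x)$ multiplies spherical harmonics of even degree $l$ by a nonzero number of size comparable to $(1+l)^{-(d+2)/2}$ (see, for example, \cite[Appendix D]{Ba}). So $\chi$ is the transform of some $F$ with $\|F\|_{L^2(\sigma)}\le C\|\chi\|_{H^{(d+2)/2}}$. Now apply the Cauchy--Schwarz inequality.
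\end{proof}

\subsection{Clusters of large neurons}
Suppose that Proposition \ref{key} fails for some $\kappa$ and $\varepsilon$. Then there is a sequence of parameters with $\big|a_j^2-|w_j|^2\big|\le\kappa$ and
\begin{equation}\label{contra}
R:=|\theta|\to\infty,\qquad \ip rN<-\varepsilon Rg,\qquad\text{where } g:=|\nabla L(\theta)| .
\end{equation}
Note that $g>0$ by (\ref{euler}). We work with this sequence until the proposition is proved, and suppress its index. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of the index, and $X\asymp Y$ if also $Y\lesssim X$. We pass to subsequences finitely many times without comment. In particular, all sets of neurons chosen below are independent of the index, and whenever we compare $X\ge 0$ with $Y>0$, either $X\gtrsim Y$ or $X=o(Y)$.

Let $H$ be the set of $j$ with $|w_j|\to\infty$. For $j\notin H$, both $a_j$ and $w_j$ are bounded. After rotating the $w_j$ with $j\in H$ slightly, which preserves (\ref{contra}), we may assume that they span distinct lines. For $j\in H$ and $B\subset H$ define
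\[
e_j=\frac{w_j}{|w_j|},\qquad \nu_j=\frac{a_j|w_j|}2,\qquad \nu(B)=\sum_{j\in B}\nu_j,\qquad N_B(x)=\sum_{j\in B}\nu_j|e_j\cdot x| .
\]
We call $\nu_j$ the \emph{mass} of the neuron. It satisfies $|\nu_j|\asymp a_j^2\lesssim R^2$ and $|\nu_j|\to\infty$.

Since $\ip rN<0$, we have $\|N\|\le\|f\|$. Hence the odd and even parts of
\[
N=\ell\cdot x+\tfrac12\sum_ja_j|w_j\cdot x|,\qquad \ell=v+\tfrac12\sum_ja_jw_j ,
\]
are both bounded in norm. Thus $|\ell|\lesssim1$, the set $H$ is nonempty, and
\begin{equation}\label{split}
r=N_H+h,\qquad\|N_H\|\lesssim1,\qquad \sup_{S^{d-1}}|h|+\operatorname{Lip}h\lesssim1 .
\end{equation}

Put $z=\ip rx$ and $\varphi(u)=\ip r{|u\cdot x|}$. For $u\neq0$ we have $\nabla\varphi(u)=\ip r{x\sgn(u\cdot x)}$ and $\varphi(u)=u\cdot\nabla\varphi(u)$. By (\ref{grad}), $\nabla_vL=z$ and $\nabla_{w_j}L=\frac12a_j(\nabla\varphi(e_j)+z)$. Therefore
\begin{equation}\label{small}
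|z|\le g,\qquad|\nabla\varphi(e_j)+z|\lesssim g\,|\nu_j|^{-1/2}\quad(j\in H).
\end{equation}
The first of these bounds is what the skip connection provides. For $j\notin H$ we have $\varphi(w_j)=2\partial_{a_j}L-z\cdot w_j=O(g)$. So $\ip rN=\sum_{j\in H}\nu_j\varphi(e_j)+O(g)$, and we will contradict (\ref{contra}) by proving
\begin{equation}\label{goal}
\sum_{j\in H}\nu_j\varphi(e_j)\ge-o(Rg).
\end{equation}

Give $H$ the metric $\delta_{jk}=\min(|e_j-e_k|,|e_j+e_k|)$. The \emph{top classes} are the equivalence classes of the relation $\delta_{jk}\to0$. We define \emph{clusters} recursively. A top class with at least two elements is a cluster. If $B$ is a cluster, of diameter $\delta_B$, its \emph{children} are the equivalence classes in $B$ of the relation $\delta_{jk}=o(\delta_B)$, and each child with at least two elements is a cluster. Any two clusters are nested or disjoint, and $\delta_B\to0$. A child of $B$ has diameter $o(\delta_B)$, and its distance from the rest of $H$ is $\gtrsim\delta_B$.

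In each top class choose signs $\hat e_j=\pm e_j$ so that $|\hat e_j-\hat e_k|=\delta_{jk}$. Two of its members are \emph{parallel} if their signs agree, and \emph{antiparallel} otherwise.

Let $B$ be a cluster and choose $i\in B$, called the \emph{pivot}. Put $n=\hat e_i$ and write $x=x'+\tau n$ with $x'\perp n$. For $j\in B$ write
\[
\hat e_j=(\hat e_j\cdot n)(n+y_j),\qquad y_j\perp n,\qquad\tilde\nu_j=(\hat e_j\cdot n)\,\nu_j .
\]
Then $\delta_{ij}\le|y_j|\le2\delta_{ij}$. The symmetric linear map $Dx=\delta_B^{-1}x'+\tau n$ magnifies the cluster to unit size:
\[
N_B(Dx)=\sum_{j\in B}\tilde\nu_j\,|\tau+\delta_B^{-1}y_j\cdot x'| .
\]
Define the \emph{slope} $\Lambda_B$ to be the maximum of $\|N_B\circ D\|$ over all pivots. For any pivot, and any smooth function $\chi$ on $\{y\in n^\perp:|y|\le3\}$,
\begin{equation}\label{local}
\Big|\sum_{j\in B}\tilde\nu_j\,\chi(y_j/\delta_B)\Big|\lesssim\Lambda_B\,\|\chi\|_{C^{d+1}} .
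\end{equation}
Indeed, multiply $\chi$ by a cutoff which equals one on $\{|y|\le2\}$, and apply Lemma \ref{dual} to the even function $s(n+y)\mapsto|s|\chi(y)$ and the vectors $n+y_j/\delta_B$.

We will need the following bounds on total masses:
\begin{equation}\label{mass}
|\nu(B')|\lesssim1\ \text{ if $B'$ is a top class},\qquad
|\nu(B')|\lesssim\min\big(\Lambda_B,\,R^{2/3}\delta_B^{-1}\big)\ \text{ if $B'$ is a child of $B$}.
\end{equation}
For the first, apply Lemma \ref{dual} to $N_H$ and an even bump function which equals one at the $e_j$ with $j\in B'$ and vanishes at the others. For a child, the bound by $\Lambda_B$ follows in the same way from (\ref{local}), since $\nu_j=\tilde\nu_j\sqrt{1+|y_j|^2}$. A child can also be isolated in $H$ by an even bump function of width $\asymp\delta_B$. Its $H^s$ norm is $\lesssim\delta_B^{(d-1)/2-s}$ for integers $s\ge0$, and hence for all $s\ge0$ by interpolation. Lemma \ref{dual} and (\ref{split}) then give $|\nu(B')|\lesssim\delta_B^{-3/2}$. Since also $|\nu(B')|\lesssim R^2$, we obtain $|\nu(B')|\lesssim(R^2)^{1/3}(\delta_B^{-3/2})^{2/3}$, which completes (\ref{mass}).

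The next lemma matches positive masses with nearby negative ones.

\begin{lemma}\label{pairs}
There is a set of ordered pairs $(j,k)$, each contained in a cluster, with weights $0<\gamma_{jk}\le\min(|\nu_j|,|\nu_k|)$, such that:
\begin{enumerate}
\item[(i)] $\nu_j=\sum_k\gamma_{jk}-\sum_k\gamma_{kj}+O(1)$ for every $j\in H$, where the sums run over the pairs containing $j$.
\item[(ii)] $\gamma_{jk}\lesssim\Lambda_B$, where $B$ is the smallest cluster containing $j$ and $k$.
\item[(iii)] $\gamma_{jk}\delta_{jk}\lesssim R^{2/3}$ for every pair, and $\Lambda_B\delta_B\lesssim R^{2/3}$ for every cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
Process the clusters in order of increasing cardinality. As long as $B$ contains a neuron $j$ with positive remaining mass and a neuron $k$ with negative remaining mass, form the pair $(j,k)$. Let $\gamma_{jk}$ be the smaller of the two absolute values, and cancel this amount from both masses.

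When we reach $B$, the remaining masses in each child $B'$ have a single sign and sum to $\nu(B')$. So each pair formed at $B$ joins two different children, and its weight is at most $\max_{B'}|\nu(B')|$. Now (\ref{mass}) gives (i), (ii) and the first part of (iii).

Once $B$ has been processed, $N_B$ is a sum of terms $\gamma_{jk}(|\hat e_j\cdot x|-|\hat e_k\cdot x|)$ and of remaining neurons with total absolute mass $|\nu(B)|$. Summing (\ref{mass}) over the children gives $|\nu(B)|\lesssim R^{2/3}/\delta_B$. For any pivot, $|D\hat e_j-D\hat e_k|\le\delta_{jk}/\delta_B$ and $|D\hat e_j|\le2$. Hence $\|N_B\circ D\|\lesssim R^{2/3}/\delta_B$.
\end{proof}

From now on, a \emph{pair} means one of the pairs in Lemma \ref{pairs}.

\subsection{Widening a steep cluster}
Call a cluster $B$ \emph{steep} if $\Lambda_B\to\infty$ and $\Lambda_A=o(\Lambda_B)$ for every cluster $A\supsetneq B$. Given a pivot, define $Pu=\frac12(u+(u\cdot n)n)$ and
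\begin{equation}\label{omega}
\omega_j=P\hat e_j\cdot\big(\nabla\varphi(\hat e_j)-\nabla\varphi(n)\big),\qquad j\in B .
\end{equation}
The sum $\sum_j\nu_j\omega_j$ measures the rate at which the risk decreases when the cluster is spread out and its masses are reduced.

\begin{lemma}\label{steep}
Every steep cluster $B$ has a pivot for which
\[
\sum_{j\in B}\nu_j\omega_j\gtrsim\Lambda_B^2\delta_B^3\qquad\text{and}\qquad|\omega_j|\lesssim\Lambda_B\delta_B^3\quad\text{for all }j\in B .
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_B$ and $\Lambda=\Lambda_B$.

\emph{Step 1: choice of the pivot.} Let $U=\sum_{j\in B}\nu_j\hat e_j$. For any pivot,
\begin{equation}\label{U}
|DU|\lesssim\Lambda,\qquad U\cdot n=o(\Lambda).
\end{equation}
The first bound is (\ref{local}) for affine $\chi$. For the second, (\ref{local}) with $\chi(y)=\sqrt{1+\delta^2|y|^2}-1$ gives $U\cdot n=\nu(B)+O(\delta^2\Lambda)$. Moreover $\nu(B)=o(\Lambda)$ by (\ref{mass}), since $B$ is steep and is either a top class or a child of a larger cluster.

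For $i\in B$ put $G_i(x)=N_B(x)-(U\cdot x)\sgn(\hat e_i\cdot x)$. In the coordinates of the pivot $i$, this function vanishes outside the wedge $W=\{|\tau|\le2\delta|x'|\}$. Any homogeneous function $F$ of degree one which vanishes outside $W$ satisfies
\[
\|F\|^2\asymp\int_{|x'|=1}\int_{|\tau|\le2\delta}F^2\,d\tau\,dx'\asymp\delta^3\|F\circ D\|^2 .
\]
Since $G_i\circ D=N_B\circ D-(DU\cdot x)\sgn\tau$, we get $\|G_i\|\lesssim\Lambda\delta^{3/2}$ for all $i$.

Now let $i$ attain the maximum defining $\Lambda$, and choose $k\in B$ with $\delta_{ik}\ge\delta/2$. Then $G_i-G_k$ vanishes outside $W$, and
\[
(G_i-G_k)\circ D=(DU\cdot x)\big(\sgn(\tau+\delta^{-1}y_k\cdot x')-\sgn\tau\big).
\]
The last factor has modulus $2$ on a wedge whose opening is bounded below. So this function has norm $\gtrsim|DU|$, and
\[
\Lambda\lesssim\|G_i\circ D\|+|DU|\lesssim\delta^{-3/2}\big(\|G_i\|+\|G_i-G_k\|\big).
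\]
Hence one of $G_i$, $G_k$ has norm $\asymp\Lambda\delta^{3/2}$. Call it $G$, and fix the corresponding pivot.

\emph{Step 2: the cluster and the Lipschitz terms.} For $j\in B$ put
\[
E_j=(\hat e_j\cdot x)\big(\sgn(\hat e_j\cdot x)-\sgn\tau\big),\qquad
\psi_j=\tfrac12\partial_\tau(\tau E_j)=(P\hat e_j\cdot x)\big(\sgn(\hat e_j\cdot x)-\sgn\tau\big).
\]
The function $\tau E_j$ is locally Lipschitz and vanishes on $\{\tau=0\}$. Both $E_j$ and $\psi_j$ vanish outside $W$ and have norm $\lesssim\delta^{3/2}$. We have
\[
\omega_j=\ip r{\psi_j},\qquad G=\sum_{j\in B}\nu_jE_j,\qquad\psi:=\sum_{j\in B}\nu_j\psi_j=\tfrac12\partial_\tau(\tau G).
\]
Using (\ref{split}), decompose the residual as
\[
r=G+F+N_{H\setminus B},\qquad F=(U\cdot x)\sgn\tau+h .
\]

To integrate by parts, choose $\rho_0\in C_c^\infty(0,\infty)$ with $\rho_0\ge0$ and $\int\rho_0(s)s^{d+1}ds=1$, and put $\rho(x)=p(x/|x|)\rho_0(|x|)$. Then $\rho\in C_c^\infty(\R^d)$, and the inner product of two homogeneous functions of degree one is the integral of their product against $\rho\,dx$. On $W\cap\operatorname{supp}\rho$ we have $|\tau|\lesssim\delta$, and this set has volume $\lesssim\delta$.

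The function $\tau G^2$ is locally Lipschitz, and $4G\psi=G^2+\partial_\tau(\tau G^2)$ almost everywhere. Therefore
\begin{equation}\label{self}
\ip G\psi=\frac14\int G^2(\rho-\tau\partial_\tau\rho)\,dx=\Big(\frac14+o(1)\Big)\|G\|^2\asymp\Lambda^2\delta^3,\qquad|\ip G{\psi_j}|\lesssim\Lambda\delta^3 ,
\end{equation}
the last bound by Cauchy--Schwarz. By (\ref{split}) and (\ref{U}), on $W\cap\operatorname{supp}\rho$ and for $\tau\ne0$ we have
\[
|F|+|\partial_\tau F|\lesssim1+\Lambda\delta+|U\cdot n|=o(\Lambda).
\]
Integrate by parts separately on $\{\tau>0\}$ and $\{\tau<0\}$. There are no boundary terms, and we obtain
\begin{equation}\label{lip}
|\ip F\psi|=\frac12\Big|\int_{\tau\ne0}\tau G\,\partial_\tau(F\rho)\,dx\Big|\le o(\Lambda)\,\delta^{3/2}\|G\|=o(\Lambda^2\delta^3),\qquad\ip F{\psi_j}=o(\Lambda\delta^3).
\end{equation}
The second estimate is the same computation with $E_j$ in place of $G$.

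\emph{Step 3: the other large neurons.} It remains to prove that
\begin{equation}\label{far}
\ip{N_{H\setminus B}}\psi=o(\Lambda^2\delta^3),\qquad\ip{N_{H\setminus B}}{\psi_j}=o(\Lambda\delta^3).
\end{equation}
For $y\in n^\perp$ let $\Phi(y)=\ip{N_{H\setminus B}}{|\tau+y\cdot x'|}$. From the formula for $\psi_j$,
\[
\ip{N_{H\setminus B}}{\psi_j}=(\hat e_j\cdot n)\,\chi(y_j),\qquad
\chi(y):=\Phi(y)-\Phi(0)-\tfrac12\,y\cdot\big(\nabla\Phi(y)+\nabla\Phi(0)\big).
\]
The function $\chi$ is the error in the trapezoidal rule, and it does not change when a polynomial of degree at most two is subtracted from $\Phi$. We claim that for each $l\ge3$,
\begin{equation}\label{Phi}
\sup_{|y|\le3\delta}|\nabla^l\Phi(y)|=o(\Lambda\delta^{3-l}).
\end{equation}
Given the claim, subtracting the second order Taylor polynomial of $\Phi$ shows that $y\mapsto\chi(\delta y)$ has $C^{d+1}$ norm $o(\Lambda\delta^3)$ on $\{|y|\le3\}$. This gives the second part of (\ref{far}), and the first part follows from (\ref{local}).

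To prove the claim, consider the kernel $K(u,u')=\ip{|u\cdot x|}{|u'\cdot x|}$. It is smooth where $u$ and $u'$ are linearly independent. Indeed, we can locally make a linear change of variables, depending smoothly on $(u,u')$, in which $u\cdot x$ and $u'\cdot x$ are the first two coordinates. All derivatives then fall on $\rho$ and the Jacobian.

Next, use the identity $|s|=s+2(-s)_+$ and rescale $\tau$. For $0<\lambda\le1$ we find that $K(n+\lambda y,n+\lambda y')$ is the sum of a function affine in $y$ and of $\lambda^3K_\lambda(y,y')$, where
\[
K_\lambda(y,y')=2\int\big(-(\tau+y\cdot x')(\tau+y'\cdot x')\big)_+\,\rho(x'+\lambda\tau n)\,dx'\,d\tau .
\]
For $|y|,|y'|\le4$ the integrand is supported in a fixed bounded set. The same change of variables shows that every derivative of $K_\lambda$ is bounded, uniformly in $\lambda$ and $n$, on $\{|y|,|y'|\le3,\ |y-y'|\ge c\}$ for any fixed $c>0$.

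Now partition $H\setminus B$ into the complement of the top class containing $B$, and the sets $A\setminus A'$, where $A\supsetneq B$ is a cluster and $A'$ is its child containing $B$. Our pivot is also a pivot of each such $A$. There is $c>0$ with $|y_j|\ge c\,\delta_A$ for $j\in A\setminus A'$, while $|y_j|=o(\delta_A)$ for $j\in A'$. Let $\zeta$ be a smooth function equal to zero on $\{|y'|\le c/2\}$ and to one on $\{|y'|\ge c\}$. The contribution of $A\setminus A'$ to $\nabla^l\Phi(y)$ is
\[
\delta_A^{3-l}\sum_{j\in A}\tilde\nu_j\,\zeta(y_j/\delta_A)\,(\nabla_y^lK_{\delta_A})(y/\delta_A,\,y_j/\delta_A).
\]
As $|y|\le3\delta=o(\delta_A)$, the estimate (\ref{local}) for the cluster $A$ bounds this by a constant times $\Lambda_A\delta_A^{3-l}$. This is $o(\Lambda\delta^{3-l})$, because $B$ is steep.

Similarly, the neurons outside the top class of $B$ contribute $\sum_{j\in H}\nu_j\zeta_0(e_j)\nabla^l_yK(n+y,e_j)$, where $\zeta_0$ is an even cutoff on the sphere vanishing within a fixed distance of $\pm n$. By Lemma \ref{dual} and (\ref{split}), this is $O(1)$. This proves (\ref{Phi}). The lemma follows from (\ref{self}), (\ref{lip}) and (\ref{far}).
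\end{proof}

\subsection{Completion of the proofs}
Widening a cluster moves its antiparallel pairs, and this changes the linear part of the network. We must select clusters for which the change is $o(R)$.

\begin{proof}[Proof of Proposition \ref{key}]
For each pair put
\[
\Delta_{jk}=\varphi(e_j)-\varphi(e_k),\qquad Z_{jk}=\gamma_{jk}\,|z\cdot(e_j-e_k)| ,
\]
and let $Q=Rg+\max Z_{jk}$. By (\ref{small}), $\varphi(e_j)=-z\cdot e_j+O(g|\nu_j|^{-1/2})$. Together with Lemma \ref{pairs}, this gives
\begin{equation}\label{pairsum}
\sum_{j\in H}\nu_j\varphi(e_j)=\sum_{(j,k)}\gamma_{jk}\Delta_{jk}+O(g),\qquad
\gamma_{jk}|\Delta_{jk}|=Z_{jk}+O\big(\gamma_{jk}^{1/2}g\big).
\end{equation}
Call a pair \emph{leading} if $\gamma_{jk}\gtrsim R^2$ or $Z_{jk}\gtrsim Q$. Any other pair has $\gamma_{jk}\Delta_{jk}=o(Q)$.

Let $(j,k)$ be a leading pair and write $\gamma=\gamma_{jk}$. Since $Z_{jk}\le2\gamma g$, in both cases $\gamma\gtrsim R$. By Lemma \ref{pairs}(ii), some cluster containing $j$ and $k$ has slope $\gtrsim\gamma$. Let $B$ be the largest such cluster. Then $B$ is steep. We claim that
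\begin{equation}\label{anti}
\gamma_{j'k'}\lesssim\Lambda_B\quad\text{for every antiparallel pair $(j',k')$ in $B$}.
\end{equation}
This is clear if $\gamma\gtrsim R^2$, so suppose that $Z_{jk}\gtrsim Q$. A parallel pair has $Z_{jk}\le\gamma\delta_{jk}g\lesssim R^{2/3}g$. Hence $(j,k)$ is antiparallel, and
\[
|z\cdot(\hat e_j+\hat e_k)|\gtrsim Q/\gamma .
\]
On the other hand, Lemma \ref{pairs}(iii) gives $|z|\delta_B\lesssim gR^{2/3}/\gamma=o(Q/\gamma)$. It follows that $|z\cdot(\hat e_{j'}+\hat e_{k'})|\gtrsim Q/\gamma$ as well. Thus $Q\ge Z_{j'k'}\gtrsim\gamma_{j'k'}Q/\gamma$, which proves (\ref{anti}).

Let $\mathcal B$ consist of the maximal members among the clusters obtained in this way. They are disjoint and steep, they satisfy (\ref{anti}), and every leading pair lies in one of them.

Fix $B\in\mathcal B$, with the pivot $i$ given by Lemma \ref{steep}. Put $q_j=\nabla\varphi(\hat e_j)$, so that $|q_j|\lesssim g$ by (\ref{small}). For a pair $(j,k)$ in $B$ we have $\Delta_{jk}=\hat e_j\cdot q_j-\hat e_k\cdot q_k$. By (\ref{omega}),
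\[
\omega_j-\omega_k-\Delta_{jk}=(P-I)\hat e_j\cdot(q_j-q_k)+(P-I)(\hat e_j-\hat e_k)\cdot q_k-P(\hat e_j-\hat e_k)\cdot q_i .
\]
Since $|(P-I)\hat e_j|\le\delta_B$, Lemma \ref{pairs}(iii) yields
\[
\gamma_{jk}|\omega_j-\omega_k-\Delta_{jk}|\lesssim\gamma_{jk}\delta_B|q_j-q_k|+R^{2/3}g .
\]
For a parallel pair, $z$ cancels in $q_j-q_k$, so by (\ref{small}) the first term on the right is $\lesssim\delta_B\gamma_{jk}^{1/2}g=o(Rg)$. For an antiparallel pair it is $\lesssim\Lambda_B\delta_Bg\lesssim R^{2/3}g$, by (\ref{anti}). In either case,
\begin{equation}\label{compare}
\gamma_{jk}\Delta_{jk}=\gamma_{jk}(\omega_j-\omega_k)+o(Rg).
\end{equation}

A pair with exactly one member in $B$ has weight $o(\Lambda_B)$, by Lemma \ref{pairs}(ii) and steepness. Sum (\ref{compare}) over the pairs in $B$, and use Lemma \ref{pairs}(i) and Lemma \ref{steep}. For some $c>0$ we get
\[
\sum_{(j,k)\text{ in }B}\gamma_{jk}\Delta_{jk}=\sum_{j\in B}\big(\nu_j+o(\Lambda_B)\big)\omega_j+o(Rg)\ge c\,\Lambda_B^2\delta_B^3-o(Rg).
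\]
Let $\mathcal E=\sum_{B\in\mathcal B}\Lambda_B^2\delta_B^3$. The pairs which lie in no member of $\mathcal B$ are not leading, so (\ref{pairsum}) gives
\begin{equation}\label{almost}
\sum_{j\in H}\nu_j\varphi(e_j)\ge c\,\mathcal E-o(Q).
\end{equation}

Finally we show that $Q\lesssim\mathcal E+Rg$. This is immediate unless $Rg=o(Q)$. In that case a pair which maximizes $Z_{jk}$ is leading and antiparallel, and it lies in some $B\in\mathcal B$. By (\ref{pairsum}), (\ref{compare}), (\ref{anti}) and Lemma \ref{steep},
\[
Z_{jk}\lesssim\gamma_{jk}|\omega_j-\omega_k|+Rg\lesssim\Lambda_B^2\delta_B^3+Rg ,
\]
as required. Hence (\ref{almost}) implies (\ref{goal}), which contradicts (\ref{contra}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The conserved quantities $a_j^2-|w_j|^2$ are at most $\kappa=A^2$ in absolute value. Let $R_0$ be given by Proposition \ref{key} for this $\kappa$ and $\varepsilon=1/(8C_0)$. Fix $T>0$ and let $R=\max_{[0,T]}|\theta|$. When $|\theta|\ge R_0$, (\ref{virial}) gives $S'\le2\varepsilon R|\theta'|$. When $|\theta|\le R_0$, we have trivially $S'\le2R_0|\theta'|$. By (\ref{len}),
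\[
S(t)\le A^2+2(\varepsilon R+R_0)\,C_0R\qquad\text{for }t\le T .
\]
Since $|\theta|^2\le2S+mA^2$, it follows that
\[
R^2\le(m+2)A^2+\tfrac12R^2+4C_0R_0R .
\]
This bounds $R$ independently of $T$ and of the solution. Lemma \ref{length} now gives the bound on the length and the convergence to a critical point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plain}]
Let $b_0,b_1,b_2,b_3$ be the vectors representing the linear functions $x_3$, $x_1$, $x_2$ and $-x_1-x_2$, respectively. Suppose that $a_i>0>a_{i+3}$ for $i=1,2,3$, and put $u_i=a_iw_i$ and $u_i'=a_{i+3}w_{i+3}$. Then
\[
N=\sum_{i=1}^3\big[(u_i\cdot x)_+-(u_i'\cdot x)_++u_i'\cdot x\big].
\]
Let $\mathcal K$ be the set of such parameters for which $u_i$ and $u_i'$ have length at least one and make an angle at most $\eta$ with $b_i$, for $i=1,2,3$. This set is closed.

To choose $\eta$, take open balls $V_1,V_2,V_3\subset\R^d$, with $V_i$ centered on $b_i^\perp$ and with closure disjoint from the other two of these hyperplanes. Let $\eta>0$ be so small that, throughout $\mathcal K$, the other four neurons are linear on $V_i$, and $V_i$ contains two fixed balls on which $u_i\cdot x$, $u_i'\cdot x$ and $b_i\cdot x$ are all negative and all positive, respectively. We will use the identity
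\begin{equation}\label{subadd}
s_++s'_+-(s+s')_+=\min(|s|,|s'|)\,\mathbf 1_{\{ss'<0\}} .
\end{equation}

First, $\inf_{\mathcal K}L=0$. Indeed, take $u_i'=Mb_i+b_0/3$ and $u_i=u_i'+b_i$. Since $b_1+b_2+b_3=0$, (\ref{subadd}) gives $|N-f|\le1/M$ on the sphere.

Next we claim that along any sequence in $\mathcal K$ with $L\to0$, the six angles tend to zero and the six lengths tend to infinity. By homogeneity, $N\to f$ in $L^2(V_i)$. On $V_i$ the difference $N-f$ is the sum of a linear function and
\[
(u_i\cdot x)_+-(u_i'\cdot x)_+-(b_i\cdot x)_+ .
\]
The negative ball shows that the linear function tends to zero. The positive ball then shows that $u_i-u_i'\to b_i$. By (\ref{subadd}) and $|u_i'|\ge1$, any limit point $\bar u$ of $u_i'/|u_i'|$ satisfies $(\bar u\cdot x)(b_i\cdot x)\ge0$ on $V_i$. This forces $\bar u=b_i/|b_i|$. Hence $u_i'=M_i(b_i+o(1))$ with $M_i>0$, and all six angles tend to zero. Comparing the odd parts of $N$ and $f$ gives $\sum_iu_i'\to b_0$. As $b_0$ is not in the span of $b_1,b_2,b_3$, we must have $M:=\max_iM_i\to\infty$. Then $\sum_i(M_i/M)b_i\to0$, so $M_i/M\to1$ for each $i$. This proves the claim.

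Applied to constant sequences, the claim shows that $L>0$ on $\mathcal K$. It also shows that for small $\varepsilon>0$ the set $\mathcal K\cap\{L\le\varepsilon\}$ lies in the interior of $\mathcal K$. So $\mathcal K\cap\{L<\varepsilon\}$ is open and nonempty, and no solution can leave it. By Lemma \ref{length} we may assume that $(0,\varepsilon]$ contains no critical value. A solution starting in this set cannot converge to a critical point, and therefore $|\theta(t)|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{landscape}]
We use bounded trajectories to exclude minima at infinity, as in Josz and Li \cite{JL}. A component of $\{L\le c\}$ is closed, and no solution can leave it. By Theorem \ref{main}, every point of the component flows to a critical point in the component with no larger risk. There are finitely many critical values, so the smallest value taken at a critical point of the component is the minimum of $L$ there. This proves (i). In the same way, $\inf L$ is the smallest critical value. Part (ii) follows by choosing $\varepsilon$ so that $(\inf L,\inf L+\varepsilon)$ contains no critical value.

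For (iii), suppose that $\nabla L(\theta)=-\lambda\theta\neq0$. Since $a_j\partial_{a_j}L=w_j\cdot\nabla_{w_j}L$, we have $a_j^2=|w_j|^2$. By (\ref{euler}),
\[
\ip rN=-\lambda S\le-\tfrac12|\theta|\,|\nabla L(\theta)| .
\]
Proposition \ref{key} with $\kappa=1$ and $\varepsilon=1/4$ gives $|\theta|<R_0$.
\end{proof}

\section{Examples}\label{secex}

\begin{example}\label{exgauss}
Let $X\in\R^d$ have a density $\pi$ which is a finite mixture of nondegenerate Gaussians, with arbitrary means. Let $F$ be a polynomial, or a ReLU network of any depth without biases. In polar coordinates, $\frac12\mathbb E\,(N(X)-F(X))^2$ differs from $L$ by a constant, if we take
\[
p(x)=\int_0^\infty\pi(sx)\,s^{d+1}\,ds,\qquad f(x)=\frac1{p(x)}\int_0^\infty F(sx)\,\pi(sx)\,s^d\,ds .
\]
The first integral converges locally uniformly in a complex neighborhood of the sphere, so (A1) holds. If $F$ is a polynomial, then $f$ is analytic for the same reason. If $F$ is a network, then $f=F$ is Lipschitz and semialgebraic. So Theorems \ref{main} and \ref{landscape} apply to all of these data.
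\end{example}

\begin{example}\label{exjump}
This is an analogue of the example in \cite{GJL}. Let $m\ge2$ and $f(x)=x_2\mathbf 1_{\{x_1>0\}}$, which is bounded and semialgebraic on the sphere. The networks $(Mx_1+x_2)_+-(Mx_1)_+$ converge to $f$ in norm, so $\inf L=0$. The infimum is not attained, since $f$ does not agree almost everywhere with a continuous function. By Lemma \ref{length}, every solution with sufficiently small initial risk tends to infinity, with or without the skip connection.
\end{example}

\section{Further questions}\label{secq}

\begin{enumerate}
\item[(i)] How does the constant in Theorem \ref{main} depend on the width and the dimension? Can $\sup_t|\theta(t)|$ be bounded independently of the width?
\item[(ii)] Does Theorem \ref{main} hold with biases, for Gaussian inputs? The hyperplanes of the neurons can then move off to infinity, and Lemma \ref{steep} does not cover this.
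\item[(iii)] Are solutions bounded for every Lipschitz target? Subanalyticity is used only in Lemma \ref{length}.
\item[(iv)] Is there an analogue for deep residual networks?
\end{enumerate}

\end{document}
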